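# Adapted Diffusion Can Raise the Order of the Euler Scheme on a Torus

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the Euler discretization of a reversible diffusion on a torus, with a smooth Hamiltonian and a fixed temperature. The diffusion coefficient does not affect the Gibbs measure, and we ask whether it can be adapted so as to cancel the first-order error of the stationary distribution of the scheme. The noise has independent symmetric coordinates with all moments finite. On the circle, cancellation is possible for every Hamiltonian if and only if the kurtosis of the noise is below three. The coefficient is then unique up to scale unless the Hamiltonian is constant. In dimension three or more it is possible for every such noise, Gaussian included, with a smooth matrix coefficient uniformly close to the identity. The same holds in dimension two if the kurtosis differs from three. In each of these cases, corrections polynomial in the step give any prescribed order.**

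***Index Terms*—Adapted diffusion, discretization bias, Euler scheme, Gibbs measures, Langevin dynamics.**

## I. Introduction

Diffusion methods of sampling and global optimization rest on a dynamics that preserves the Gibbs measure

$$d\mu(x)=Z^{-1}e^{-2H(x)/\delta}\,dx \tag{1}$$

of a Hamiltonian $H$ at a temperature $\delta$. Every positive definite matrix field $\omega$ gives such a dynamics. What is actually simulated is its Euler scheme with step $a$,

$$X_{n+1}=X_n-\Big(\omega\nabla H-\frac{\delta}{2}\operatorname{div}\omega\Big)(X_n)\,a+\sqrt{a\delta}\;\omega^{1/2}(X_n)\,W_n, \tag{2}$$

whose stationary distribution $\gamma^a$ differs from $\mu$ by $O(a)$.

Poliannikov, Zhizhina, and Krim [1] studied (2) on the circle with general noise $W_n$. Following Pflug [2], they estimated the discretization remainder through a Poisson equation, and they proposed to choose $\omega$ so as to make this remainder small. Their estimate has the same order for all $\omega$. They concluded that adaptation can improve a constant but not the order, and left the best $\omega$ open.

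We ask whether the constant can be made exactly zero. The question concerns the true order in $a$ at a fixed temperature, with the scheme (2) unchanged and with a single $\omega$ serving all observables. On a torus the answer depends on the dimension $d$ and on the kurtosis $\kappa$ of the noise. Under the assumptions of Section II, the table shows whether every smooth $H$ admits a smooth $\omega$, independent of $a$, with error $O(a^2)$.

| | $\kappa<3$ (e.g., coin flips) | $\kappa=3$ (e.g., Gaussian) | $\kappa>3$ |
|---|---|---|---|
| $d=1$ | yes | no | no |
| $d=2$ | yes | not settled here | yes |
| $d\ge3$ | yes | yes | yes |

Later work has mostly treated the coefficient and the order as separate matters. Lelièvre *et al.* [3] and Cui, Tong, and Zahm [4] choose $\omega$ to maximize the spectral gap in continuous time. Zhu *et al.* [5] choose an irreversible drift to minimize a proxy for the Euler error, which remains of first order. Higher order has been obtained by changing the scheme. Leimkuhler and Matthews [6] average successive noises, and Abdulle, Vilmart, and Zygalakis [7] reach any order by modifying the drift. For a general $\omega$, Bronasco *et al.* [8] obtain order two with one drift evaluation per step, using a postprocessor and a second-order noise integrator. To our knowledge, it has not been shown before that the choice of $\omega$ alone can raise the order for general $H$.

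We use the error expansion of Talay and Tubaro [9] and the order conditions of [7], derived through the Poisson equation as in [2] and [10]. For $d\ge2$ we cancel a smooth defect with the mean square of a small, fast oscillation. This idea is due to Nash [11], and we were also guided by its use in fluid dynamics [12]. Our theorems are existence results. We make no claim about the cost of computing $\omega$ or about uniformity as $\delta\to0$.

Section II derives the equation for $\omega$ and states the theorems. Section III discusses the mechanism and shows that it relies on periodicity. Section IV gives examples, and Section V concludes. The theorems are proved in the Appendix.

## II. Theoretical Results

Let $\mathsf X=(\mathbb R/2\pi\mathbb Z)^d$, let $H\in C^\infty(\mathsf X)$, and fix $\delta>0$. A *coefficient* is a $C^\infty$ field $\omega$ of symmetric positive definite matrices on $\mathsf X$, and $\omega^{1/2}$ is its positive square root. Throughout, the coordinates of all the $W_n$ are i.i.d. and symmetric, with variance one and all moments finite. Their fourth moment is $\kappa$.

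The chain (2) is Feller on a compact space, so it has a stationary distribution. We say that it has *order $J$* if, for every smooth $g$,

$$\gamma^a(g)-\mu(g)=O(a^J),\qquad a\to0,$$

uniformly over all its stationary distributions $\gamma^a$.

Put

$$V=2H/\delta,\qquad D=\delta\omega/2,\qquad \sigma=D^{1/2},\qquad b=\operatorname{div}D-D\nabla V.$$

The increment in (2) is then $ab+\sqrt{2a}\,\sigma W_n$. The generator of the diffusion is $\mathsf Lf=b_jf_j+D_{jk}f_{jk}$, and $\mu(\mathsf Lf)=0$. Repeated indices in differential expressions are summed, and subscripts on $f$ and $V$ denote derivatives. Define

$$\mathsf B(D)=\partial_{jk}\Big[e^{-V}\big(\partial_mD_{jl}\,\partial_lD_{km}+D_{jl}V_{lm}D_{km}\big)\Big]+\frac{\kappa-3}{3}\,\partial_{jklm}\big[e^{-V}K_{jklm}\big], \tag{3}$$

where $K_{jklm}=\sum_r\sigma_{jr}\sigma_{kr}\sigma_{lr}\sigma_{mr}$.

We call $\omega$ *compensating* if $\mathsf B(D)=0$. We call it *regular* if the derivative $\mathsf B'(D)$ maps the smooth symmetric matrix fields onto the smooth functions of zero Lebesgue mean. Since $\mathsf B$ is homogeneous of degree two, both properties may be checked with $\omega$ in place of $D$.

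*Proposition 1:*

(i) The chain (2) has order two if and only if $\omega$ is compensating.

(ii) If $\omega$ is compensating and regular, then for every $J\ge3$ there are smooth symmetric fields $\omega_1,\dots,\omega_{J-2}$ such that (2), run with the coefficient $\omega+a\omega_1+\dots+a^{J-2}\omega_{J-2}$, has order $J$.

*Proof:* Let $P_a$ be the transition operator. Taylor's formula and the symmetry of the noise give, for smooth $f$,

$$P_af=f+\sum_{i=1}^{J}a^i\mathsf L_if+O(a^{J+1}),\qquad \mathsf L_1=\mathsf L, \tag{4}$$

where the $\mathsf L_i$ are differential operators with smooth coefficients. An expansion of this form also holds when $D$ is replaced by a polynomial $D^a=D+aD^{(1)}+\cdots$.

The equation $\mathsf Lf=u$ has a smooth solution whenever $u$ is smooth and $\mu(u)=0$. Solving it $J$ times, we obtain a function $f^a=\sum_{i<J}a^if^{(i)}$ and a constant $c^a$ with

$$(P_a-I)f^a=a(g-c^a)+O(a^{J+1}),\qquad \mathsf Lf^{(0)}=g-\mu(g).$$

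Integrating against $\gamma^a$ and against $\mu$ and subtracting, we get

$$\gamma^a(g)-\mu(g)=-a^{-1}\mu\big((P_a-I)f^a\big)+O(a^J). \tag{5}$$

Suppose first that $D$ does not depend on $a$. For $J=2$, the right side of (5) is $-a\,\mu(\mathsf L_2f^{(0)})+O(a^2)$, where

$$2\mathsf L_2f=b_jb_kf_{jk}+2b_jD_{kl}f_{jkl}+D_{jl}D_{km}f_{jklm}+\frac{\kappa-3}{3}K_{jklm}f_{jklm}. \tag{6}$$

For a vector field $v$, write $v^*=\operatorname{div}v-v\cdot\nabla V$, so that $\mu(Fv^*)=-\mu(v\cdot\nabla F)$. Integrating by parts the two terms that contain $u^*$, and then integrating by parts once more, we obtain the Bochner-type identity

$$\begin{aligned}
&\mu\big(Fu^*v^*+u^*\,v\cdot\nabla F+v^*\,u\cdot\nabla F+u^T\nabla^2F\,v\big)\\
&\qquad=-\mu\big(F\,u\cdot\nabla v^*+((u\cdot\nabla)v)\cdot\nabla F\big)\\
&\qquad=\mu\big(F\,(\partial_mu_l\,\partial_lv_m+u_lV_{lm}v_m)\big).
\end{aligned}$$

Take $F=f_{jk}$, and let $u$ and $v$ be the $j$th and $k$th columns of $D$. Then $u^*=b_j$ and $v^*=b_k$. Summing over $j$ and $k$ gives

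$$\mu(\mathsf L_2f)=\frac1{2Z}\int f\,\mathsf B(D)\,dx. \tag{7}$$

Every smooth function occurs as $f^{(0)}$ for some $g$, so (i) follows.

For (ii), write $\mu(\mathsf L_if)=\int f\,\mathsf B_i(D)\,dx$ for step-independent $D$. Each $\mathsf B_i(D)$ has zero mean and depends smoothly on $x$ and on finitely many derivatives of $D$. Moreover, $\mathsf B_1=0$ and $\mathsf B_2=\mathsf B/(2Z)$. The remainder in (4) is uniform along the family $D^a$ for small $a$, so the chain run with $D^a$ satisfies

$$\mu\big((P_a-I)f\big)=\int f\sum_{i=2}^Ja^i\,\mathsf B_i(D^a)\,dx+O(a^{J+1}).$$

In this sum, the coefficient of $a^2$ vanishes. The coefficient of $a^{i+2}$ is $\mathsf B'(D)D^{(i)}/(2Z)$ plus a smooth function of zero mean determined by $D,D^{(1)},\dots,D^{(i-1)}$. By regularity we can make it vanish successively for $i=1,\dots,J-2$. Now apply (5). ∎

We next state when compensating coefficients exist.

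*Theorem 1:* Let $d=1$.

(i) If $\kappa<3$, every nonconstant $H$ has a compensating coefficient. It is regular, and it is unique up to a constant factor.

(ii) If $\kappa\ge3$, some $H$ has no compensating coefficient. For $\kappa=3$ one can take $H=1-\cos x$, at any temperature.

*Proof:* See Appendix A. ∎

For constant $H$, every constant coefficient is compensating.

Let $e_1,\dots,e_d$ be the standard basis, with indices taken modulo $d$, and let $S_{jk}=e_je_k^T+e_ke_j^T$. Define

$$G^0(y)=2\sum_{k=1}^d\big(S_{k,k+1}\cos y_k-e_{k+1}e_{k+1}^T\sin y_k\big). \tag{8}$$

*Theorem 2:* Let $d\ge3$ and $\kappa=3$. For every $H$, every coefficient $\omega_0$ is a uniform limit of regular compensating coefficients. More precisely, for each sufficiently small $\theta>0$ and all sufficiently large integers $N$, there is a regular compensating coefficient of the form

$$\omega(x)=\omega_0(x)+\theta\,e^{H(x)/\delta}\big(G^0(Nx)+h_N(x)\big),\qquad \sup|h_N|=O(1/N). \tag{9}$$

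*Proof:* See Appendix B. ∎

*Theorem 3:* Let $d\ge2$ and $\kappa\ne3$. For every $H$, every scalar coefficient (a smooth positive function times $I$) is a uniform limit of regular compensating matrix coefficients.

*Proof:* See Appendix C. ∎

## III. Order of Convergence and Shape of the Diffusion Coefficient

The first term of (6) shows what the coefficient must do. One Euler step adds a spurious second moment $a^2bb^T$. This matrix is nonnegative, so it cannot average to zero unless $b=0$. On a torus it does not have to vanish, because a constant matrix has zero double divergence. The oscillation in (9) adds about $2\theta^2N^2I$, on local average, to the first bracket of (3). The factor $e^{H/\delta}$ makes this contribution constant in space, and a small correction then absorbs everything else.

The Dirichlet form of the diffusion is $\frac\delta2\int\nabla f^T\omega\nabla f\,d\mu$, so its spectral gap is continuous in the uniform norm of $\omega$. Thus, in the setting of Theorem 2, any smooth positive coefficient chosen for its spectral gap can be made compensating with an arbitrarily small change in the gap. The price is a large $\nabla\omega$, which enters the constant in $O(a^2)$.

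On $\mathbb R^d$ a nonzero constant matrix is not integrable, and the conclusion of [1] does hold under a moment condition.

*Proposition 2:* Let $V$ and $D>0$ be smooth on $\mathbb R^d$. Suppose that $\mu$ is a probability measure and that $\mu(|b|^2+|D|^2)<\infty$. Then $\mathsf B(D)\not\equiv0$.

*Proof:* Let $f^R(x)=R^2\chi(x/R)$, where $\chi$ is smooth, compactly supported, and equal to $|x|^2$ near the origin. By (6) and dominated convergence, $\mu(\mathsf L_2f^R)\to\mu(|b|^2)$ as $R\to\infty$. If $\mathsf B(D)=0$, then (7) gives $b=0$. But then $0=\mu(\mathsf Lf^R)\to2\mu(\operatorname{tr}D)>0$, a contradiction. ∎

## IV. Examples

### A. Example 1

Let $d=1$, $\kappa<3$, and $V=\epsilon v$, with $v$ fixed and nonconstant. The linearization of (3) at $V=0$, $D=1$ is

$$\frac{6-\kappa}{3}\,V''''-\frac{6-2\kappa}{3}\,D''''.$$

The implicit function theorem, with the mean of $D$ fixed, shows that the coefficient of Theorem 1 is

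$$\omega\propto1+\frac{6-\kappa}{6-2\kappa}\,V+O(\epsilon^2).$$

For coin flips the factor is $5/4$, and it diverges as $\kappa$ approaches the Gaussian value. In this regime the right coefficient follows the height of $H$, whereas the one proposed in [1] follows its slope.

### B. Example 2

For $d=3$, the field (8) is

$$G^0(y)=2\begin{pmatrix}-\sin y_3&\cos y_1&\cos y_3\\ \cos y_1&-\sin y_1&\cos y_2\\ \cos y_3&\cos y_2&-\sin y_2\end{pmatrix}.$$

The matrix with entries $\partial_mG^0_{jl}\,\partial_lG^0_{km}$ equals $4\operatorname{diag}(\sin^2y_3,\sin^2y_1,\sin^2y_2)$. It has mean $2I$ and zero divergence.

A Hamiltonian of one or two variables can be regarded as a function on the three-dimensional torus. The corresponding marginal of $\gamma^a$ then approximates its Gibbs measure to second order, with Gaussian noise and the coefficient (9). For $H=1-\cos x$, Theorem 1 shows that this is impossible on the circle itself.

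## V. Conclusion

On a torus, the diffusion coefficient can change the order of the stationary error of the Euler scheme. On the circle this can be done for all Hamiltonians exactly when $\kappa<3$, and the coefficient solves an ordinary differential equation. From dimension three on, it can be done for every noise in our class by a uniformly small change of the homogeneous diffusion.

We have not settled the case $d=2$, $\kappa=3$. Both the field (8) and the inverse constructed in Lemma 3 below use a third coordinate. It also remains to find how small the second-order constant can be made as the temperature decreases.

## Appendix

### A. Proof of Theorem 1

Put $\nu=(3-\kappa)/3$ and $s=e^{-V}D^2$. Then $\mathsf B(D)=T''$, where

$$T=e^{-V}(D'^2+V''D^2)-\nu s''=e^{-V}b^2+(V's-\nu s')'. \tag{10}$$

Thus $D$ is compensating if and only if $T$ is a constant $\Lambda$, and in that case $2\pi\Lambda=\int e^{-V}b^2\,dx\ge0$.

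If $T\equiv0$, then $b=0$, so $D$ is a multiple of $e^V$. By (10), $T$ is then a positive multiple of $(1-\nu)(e^V)''$. Since $1-\nu=\kappa/3>0$, this forces $V$ to be constant. Hence $\Lambda>0$ for nonconstant $V$.

With $s=e^\phi$ we have $T=e^\phi\,\mathsf N(\phi)$, where

$$\mathsf N(\phi)=-\nu(\phi''+\phi'^2)+\tfrac14(\phi'+V')^2+V''.$$

For $\nu\ne0,\frac14$, set $c=1-1/(4\nu)$ and $v=s^c$. Direct substitution gives

$$c\,v\,\mathsf N(\phi)=-\nu v''+\tfrac12V'v'+c\big(\tfrac14V'^2+V''\big)v. \tag{11}$$

*Existence for $\nu>0$.* We first find a smooth periodic $\phi_0$ for which $\mathsf N(\phi_0)$ is a constant $\Lambda$. If $\nu\ne\frac14$, take for $v$ the positive principal eigenfunction of the periodic Sturm–Liouville operator in (11). If $\nu=\frac14$, the equation is linear in $\phi_0$, and the Fredholm alternative solves it for one value of $\Lambda$.

Integrating (10) shows that $\Lambda\ge0$. If $\Lambda=0$, then $T\equiv0$, which was excluded above. So $\Lambda>0$, and the functions $\phi_0-\max\phi_0\le\phi_0-\min\phi_0$ are a lower and an upper solution of

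$$\mathsf N(\phi)=\Lambda e^{-\phi}. \tag{12}$$

A periodic problem $\phi''=F(x,\phi,\phi')$, with $F$ smooth and of at most quadratic growth in $\phi'$, has a solution between any such ordered pair [13]. This solution is smooth, and $D=e^{(\phi+V)/2}$ is compensating.

*Uniqueness.* After rescaling, two compensating coefficients give solutions $\phi_1,\phi_2$ of (12) with the same $\Lambda>0$. At a maximum of $\phi_1-\phi_2$ we have $\mathsf N(\phi_1)\ge\mathsf N(\phi_2)$, hence $\phi_1\le\phi_2$ there, and so everywhere. By symmetry, $\phi_1=\phi_2$.

*Regularity.* The derivative of $T$ with respect to $\phi$ has the form

$$\psi\mapsto e^\phi\big(-\nu\psi''+\beta\psi'+\Lambda e^{-\phi}\psi\big)$$

with $\beta$ smooth. By the maximum principle and the Fredholm alternative, it is a bijection of $C^\infty(\mathsf X)$. Every smooth function of zero mean is a second derivative, so (i) is proved.

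*The case $\nu=0$.* The equation is $D'^2+V''D^2=\Lambda e^V$. At a critical point of $D$, this equation and its derivative give $V''>0$ and $V'''=V'V''$. For $V=\frac2\delta(1-\cos x)$ these conditions read

$$\cos x>0,\qquad \sin x\,\big(1+\tfrac2\delta\cos x\big)=0,$$

so $x=0$. But a smooth function on the circle has at least two critical points.

*The case $\nu<0$.* Here $c>1$. Fix a smooth $V^0\not\equiv0$ supported in $[-1,1]$, and let $V(x)=V^0(x/\ell)$ on $[-\pi,\pi]$. Suppose that compensating coefficients exist for a sequence $\ell\to0$, and normalize them by $\max s=1$.

On $[\pi-1,\pi+1]$ we have $V=0$, $D\le1$, and

$$\Lambda=(1+2|\nu|)D'^2+2|\nu|DD''.$$

The function $D-(x-\pi)^2$ has an interior maximum on this interval, at which $|D'|\le2$ and $D''\le2$. Hence $\Lambda\le4+12|\nu|$.

The left side of (11) equals $c\Lambda v^{1-1/c}$, so it is positive and bounded uniformly in $\ell$. In particular $v''>0$ outside $[-\ell,\ell]$, and $v$ attains its maximum $1$ in $[-\ell,\ell]$. On $|t|\le\pi/\ell$, the function $v(\ell t)$ satisfies (11) with potential $V^0$ and left side $O(\ell^2)$. Along a subsequence it therefore converges locally to a solution $Y$ of the homogeneous linear equation on $\mathbb R$, with $Y\ge0$ and $\max Y=1$.

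Uniqueness for the initial value problem gives $Y>0$. On each of the half-lines $|t|\ge1$, $Y$ is affine and bounded, hence constant. The function $s=Y^{1/c}$ thus has $T\equiv0$ on $\mathbb R$, and (10) can be integrated over $[-1,1]$ without boundary terms. As before, we get $b=0$ and then $(e^{V^0})''=0$, a contradiction. ∎

### B. Proof of Theorem 2

We use the following form of the inverse function theorem.

*Lemma 1:* Let $\Phi:\mathcal E\to\mathcal F$ be a $C^1$ map of Banach spaces, and let $\mathsf R:\mathcal F\to\mathcal E$ be bounded and linear. Suppose that $\|\Phi'(\mathsf Rv)\mathsf R-I\|\le\frac12$ for $\|v\|\le\rho$, and that $\|\Phi(0)\|\le\rho/2$. Then $\Phi$ has a zero $\mathsf Rv$ with $\|v\|\le2\|\Phi(0)\|$, at which $\Phi'$ is onto.

*Proof:* The map $v\mapsto v-\Phi(\mathsf Rv)$ is a contraction of the ball of radius $2\|\Phi(0)\|$. At its fixed point, $\Phi'(\mathsf Rv)\mathsf R$ is invertible by a Neumann series. ∎

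For $\kappa=3$, equation (3) is not elliptic, and a direct iteration in the usual spaces loses derivatives. We avoid the loss by requiring a matrix field and its divergence to be equally smooth. This plays the role that Günther's device [14] plays for isometric embeddings.

*Step 1: rescaling.* Put $y=Nx$. In this subsection derivatives are taken in $y$, and Fourier frequencies lie in $N^{-1}\mathbb Z^d$. For $\omega=\theta e^{V/2}G$, formula (3) becomes

$$\mathsf B(\omega)=\theta^2N^4\,(Q+Q_1)(G,G),$$

where

$$Q(G,\tilde G)=\partial_{jk}\big(\partial_mG_{jl}\,\partial_l\tilde G_{km}\big),\qquad Q_1(G,\tilde G)=\partial_{jk}\big(V_mG_{jl}\,\partial_l\tilde G_{km}+G_{jl}M_{lm}\tilde G_{km}\big),$$

and $M_{lm}=V_{lm}+\frac14V_lV_m$. The form $Q$ is symmetric. For complex symmetric matrices $A,B$ and $\xi=p+q$,

$$Q(Ae^{ip\cdot y},Be^{iq\cdot y})=(\xi^TAq)(\xi^TBp)\,e^{i\xi\cdot y}. \tag{13}$$

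The field (8) is the sum, over $k$ and both signs, of $A_k^\pm e^{\pm iy_k}$, where $A_k^\pm=S_{k,k+1}\pm ie_{k+1}e_{k+1}^T$. Put

$$\alpha_k^\pm(q)=(q\pm e_k)^TA_k^\pm q=q_{k+1}\,(2q_k\pm1\pm iq_{k+1}).$$

Then (13) gives

$$Q(G^0,Be^{iq\cdot y})=\sum_{k,\pm}\alpha_k^\pm(q)\,\big(B_{kk}\pm(Bq)_k\big)\,e^{i(q\pm e_k)\cdot y}. \tag{14}$$

Consider two modes of $G^0$, with frequencies $\pm e_k$ and $\pm e_j$. The first factor in (13) vanishes unless $j=k+1$, and the second vanishes unless $k=j+1$. For $d\ge3$ these conditions are incompatible, so

$$Q(G^0,G^0)=0. \tag{15}$$

*Step 2: the spaces.* Write $\langle q\rangle=1+|q|$ and

$$w(q)=\prod_{j\ge1}(1+|q|/R_j),\qquad R_j\ge2^j.$$

This weight increases with $|q|$ faster than any power. It satisfies $w(p+q)\le w(p)w(q)$ and $w(q)\le e^{|q|}$.

Given finitely many smooth functions $u$ of $x$, we can arrange that

$$\sum_{n\in\mathbb Z^d}w(n)\langle n\rangle^3|\hat u(n)|<\infty. \tag{16}$$

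Indeed, choose the $R_j$ successively, so large that the $j$th factor increases each sum by at most $2^{-j}$. We do this for $V$, for $N^2M$, and for $E=\theta^{-1}e^{-V/2}\omega_0$. As functions of $x$, none of them depends on $N$.

Let $|B|$ be the operator norm, and put $|B|_q=|B|+|Bq|$. Let $\mathcal E$ consist of the symmetric fields $h=\sum h_qe^{iq\cdot y}$, and $\mathcal F$ of the functions $f=\sum_{\xi\ne0} f_\xi e^{i\xi\cdot y}$, for which the respective norms

$$\|h\|=\sum_qw(q)\langle q\rangle^2|h_q|_q,\qquad \|f\|_*=\sum_{\xi\ne0}w(\xi)\frac{\langle\xi\rangle^2}{|\xi|^2}|f_\xi|$$

are finite. Elements of $\mathcal E$ are smooth, and $\sup|h|\le\|h\|$. The norms $\|G^0\|$ and $\|E\|$ are bounded uniformly in $N$.

*Lemma 2:* With $C$ independent of $N$,

$$\|Q(G,\tilde G)\|_*\le\|G\|\|\tilde G\|,\qquad \|Q(E,G)\|_*\le\frac CN\|G\|,\qquad \|Q_1(G,\tilde G)\|_*\le\frac CN\|G\|\|\tilde G\|.$$

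*Proof:* For $\xi\ne0$ and any $q$,

$$\frac{\langle\xi\rangle}{|\xi|}|B\xi|\le|B|+|B\xi|\le\langle\xi-q\rangle\,|B|_q. \tag{17}$$

Therefore the coefficient in (13), multiplied by $\langle\xi\rangle^2/|\xi|^2$, is at most

$$\big(\langle p\rangle|p|\,|A|_p\big)\big(\langle q\rangle|q|\,|B|_q\big)$$

in modulus. Summing with the weights gives the first bound. It also gives the second, by (16), because $p=n/N$.

For $Q_1$, let $z$ be a frequency of $V$ or $M$, and let $\xi=p+q+z$. Up to sign, the coefficients of the two terms are $(\xi^TAq)(\xi^TBz)\hat V$ and $\xi^TA\hat MB\xi$, where $\hat V$ and $\hat M$ are the Fourier coefficients at $z$. By (17), after multiplication by $\langle\xi\rangle^2/|\xi|^2$ their moduli add up to at most

$$\langle p\rangle\langle q\rangle\langle z\rangle^2\,|A|_p|B|_q\,\big(|q||z||\hat V|+|\hat M|\big).$$

By (16), the weighted sums over $z=n/N$ contribute factors $O(N^{-1})$ and $O(N^{-2})$, respectively. ∎

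*Step 3: a right inverse.*

*Lemma 3:* The operator $Q(G^0,\cdot):\mathcal E\to\mathcal F$ has a right inverse whose norm is bounded in terms of $d$ alone.

*Proof:* We work with complex fields, since taking real parts at the end gives a real right inverse. In this proof $C$ depends only on $d$, and indices are not summed. The norm of $\mathcal F$ is a weighted $\ell^1$ norm. By a Neumann series, it therefore suffices to find, for each $\xi\ne0$, a field $h$ such that

$$\|h\|\le C\|e^{i\xi\cdot y}\|_*,\qquad \|Q(G^0,h)-e^{i\xi\cdot y}\|_*\le\tfrac12\|e^{i\xi\cdot y}\|_*. \tag{18}$$

Choose $m$ with $r:=|\xi_m|=\max_j|\xi_j|$, and let $k=m-1$ and $l=m+1$. These three indices are distinct. Choose a sign $\varsigma$ with $\varsigma\xi_k\le0$, and put $q=\xi-\varsigma e_k$. Then

$$1\le|q_k|\le1+r,\qquad |\alpha_k^\varsigma(q)|\ge r\sqrt{1+r^2}.$$

Set

$$\eta=\frac1{2\alpha_k^\varsigma(q)},\qquad \tau=(\varsigma-q_k)\eta,$$

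so that $|\eta|\le r^{-2}$ and $|\tau|\le C/r$.

We take $h=Be^{iq\cdot y}$ with $B_{kk}=\eta$ and $(Bq)_k=\varsigma\eta$. The two terms of (14) with index $k$ then add up to exactly $e^{i\xi\cdot y}$. Since $|q-\xi|=1$, the first bound in (18) holds as soon as $|B|_q\le Cr^{-2}$. Let $\epsilon\in(0,1)$ be a constant to be fixed, and consider two cases.

If $|\xi_l|>\epsilon(1+r)$, take

$$B=\eta\,e_ke_k^T+\frac\tau2\Big(\frac{S_{km}}{q_m}+\frac{S_{kl}}{q_l}-\frac{q_kS_{ml}}{q_mq_l}\Big).$$

Then $Bq=\varsigma\eta\,e_k$, and $B_{kk}$ is the only nonzero diagonal entry. Hence $Q(G^0,h)=e^{i\xi\cdot y}$. Also $|B|_q\le C\epsilon^{-1}r^{-2}$.

If $|\xi_l|\le\epsilon(1+r)$, take

$$B=\eta\,e_ke_k^T+\frac{\tau}{q_m}S_{km}-\frac{\tau q_k}{1+r^2}\,e_me_m^T.$$

Then

$$Bq=\varsigma\eta\,e_k+\frac{\tau q_k}{q_m(1+r^2)}\,e_m,\qquad |B|_q\le Cr^{-2}.$$

The only remaining terms of (14) are the two with index $m$. They contain the factor $q_l=\xi_l$, so $|\alpha_m^\pm(q)|\le C\epsilon(1+r)^2$. Their frequencies $\zeta=q\pm e_m$ satisfy $|\zeta|\ge|q_k|\ge1$ and $w(\zeta)\le e^2w(\xi)$. Their total norm is therefore at most

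$$C\epsilon\,w(\xi)(1+r)^2r^{-2}\le C\epsilon\,\|e^{i\xi\cdot y}\|_*.$$

Fixing $\epsilon$ small in terms of $d$ proves (18) in both cases. ∎

*Step 4: the nonlinear equation.* Let $\mathsf R$ be the right inverse of $2Q(G^0,\cdot)$ given by Lemma 3, and put

$$\Phi(h)=(Q+Q_1)(G^0+E+h,\;G^0+E+h).$$

By (15) and Lemma 2,

$$\|\Phi(0)\|_*\le\frac CN,\qquad \|\Phi'(h)-2Q(G^0,\cdot)\|\le2\|h\|+\frac CN(1+\|h\|). \tag{19}$$

For large $N$, Lemma 1 applies with $\rho$ depending only on $d$. It gives a smooth zero $h_N$ with $\|h_N\|=O(1/N)$. The field $\theta e^{V/2}(G^0+E+h_N)$ has the form (9). It is positive definite if $\theta$ is small and $N$ is large.

It remains to prove regularity. Keep $N$ fixed, and let $f$ be smooth with zero mean. Enlarge the $R_j$ so that $f\in\mathcal F$. This decreases $w$, so it increases neither $\|h_N\|$ nor the constants in (19). The bound of Lemma 3 does not depend on $w$. Hence $\Phi'(h_N)\mathsf R$ is still within $\frac12$ of the identity, and $f$ has a smooth preimage. ∎

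### C. Proof of Theorem 3

Write the given coefficient as $\lambda_0^2I$ with $\lambda_0>0$. We look for $\omega=\sigma^2$ with

$$\sigma=\lambda\Big(I+\frac uN\sum_{k=1}^dS_{k,k+1}\cos Nx_k\Big), \tag{20}$$

where $\lambda$ and $u$ are scalar functions. Let $\Phi_N(\lambda,u)$ be the expression (3) with this $\sigma$ and with $D=\sigma^2$.

Let $\mathcal A^t$ be the space of periodic distributions with norm $\|f\|_t=\sum_n\langle n\rangle^t|\hat f(n)|$, and let $\mathcal A_0^t$ be its subspace of zero mean. For $t\ge0$, $\mathcal A^t$ is an algebra. For every $t$, Peetre's inequality gives

$$\|z\,e^{iNn\cdot x}\|_t\le\langle Nn\rangle^t\,\|z\|_{|t|}. \tag{21}$$

We regard $\Phi_N$ as a polynomial map from $\mathcal A^{3/2}\times\mathcal A^{3/2}$ to $\mathcal A_0^{-5/2}$.

*Step 1: the limit $N\to\infty$.* We claim that $\Phi_N$ converges in $C^1$, uniformly on bounded sets, to

$$\Phi_\infty(\lambda,u)=\mathsf B(\lambda^2I)+2\Delta(e^{-V}\lambda^4u^2).$$

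Up to terms carrying a factor $1/N$, and with no sum over $m$,

$$\partial_mD_{jl}=\partial_m(\lambda^2)\,I_{jl}-2\lambda^2u\,(S_{m,m+1})_{jl}\sin Nx_m.$$

Since $S_{m,m+1}e_m=e_{m+1}$, the leading nonoscillating part of $\partial_mD_{jl}\,\partial_lD_{km}$ is

$$\partial_j(\lambda^2)\,\partial_k(\lambda^2)+2\lambda^4u^2I_{jk}.$$

This accounts for the additional term in $\Phi_\infty$.

The quartic form of the tensor $K$ is $\sum_r(\sigma\xi)_r^4$. Its term of order $1/N$ is

$$\frac{4\lambda^4u}{N}\sum_k\big(\xi_k^3\xi_{k+1}+\xi_k\xi_{k+1}^3\big)\cos Nx_k.$$

The $k$th summand is divisible by $\xi_{k+1}$. So in (3) one of the four derivatives acting on it is $\partial_{k+1}$. This derivative commutes with $\cos Nx_k$, and we let it fall on $e^{-V}\lambda^4u$.

It follows that $\Phi_N-\Phi_\infty$ is a finite sum of terms $N^{-j}\partial^\alpha(z\,e^{iNn\cdot x})$. Here $z$ is a polynomial in $\lambda$, $u$, and their first derivatives, with smooth coefficients independent of $N$, so $z\in\mathcal A^{1/2}$. Each term is of one of three kinds:

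1. $|\alpha|=2$, $j=0$, and $n\ne0$;
2. $|\alpha|\in\{2,3\}$ and $j\ge1$;
3. $|\alpha|=4$, $j\ge2$, and $z$ contains no derivatives, so that $z\in\mathcal A^{3/2}$.

Apply (21) with $t=-\frac12,\frac12,\frac32$, respectively. Each term is $O(N^{-1/2})$ in $\mathcal A^{-5/2}$, and so is its derivative with respect to $(\lambda,u)$. This proves the claim.

*Step 2: a zero of the limit.* Since $\mathsf B(\lambda_0^2I)$ is smooth and has zero mean, it equals $\Delta P$ for a smooth $P$. Define $u_0>0$ by

$$2e^{-V}\lambda_0^4u_0^2=1+\max P-P.$$

Then $\Phi_\infty(\lambda_0,u_0)=0$. At this point, the derivative in $\lambda$ is

$$\dot\lambda\mapsto\tfrac43(\kappa-3)\sum_j\partial_j^4\big(e^{-V}\lambda_0^3\dot\lambda\big)$$

plus an operator of order at most three with smooth coefficients. Because $\kappa\ne3$, the displayed operator maps $\mathcal A^{3/2}$ onto $\mathcal A_0^{-5/2}$ with a one-dimensional kernel. The lower-order part is compact. The sum is thus Fredholm, and its range has a finite-dimensional complement spanned by trigonometric polynomials.

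The derivative in $u$ is $\dot u\mapsto4\Delta(e^{-V}\lambda_0^4u_0\dot u)$. It maps some finite-dimensional space $\mathcal U$ of smooth functions onto that complement. Hence $\Phi_\infty'(\lambda_0,u_0)$, restricted to $\mathcal A^{3/2}\times\mathcal U$, has a bounded right inverse.

*Step 3: a smooth zero of $\Phi_N$.* By Step 1 and Lemma 1, for large $N$ the map $\Phi_N$ has a zero $(\lambda,u)$ with $u\in u_0+\mathcal U$, at which its derivative on $\mathcal A^{3/2}\times\mathcal U$ is onto. These zeros tend to $(\lambda_0,u_0)$. Thus (20) is positive definite for large $N$, and $\sigma^2\to\lambda_0^2I$ uniformly.

The field $\sigma/\lambda$ is smooth and invertible. The last term of (3) is therefore a fourth-order elliptic operator with smooth coefficients, applied to $\lambda^4$. If $\lambda\in C^{j,1/2}$ with $j\ge1$, the first bracket of (3) lies in $C^{j-1,1/2}$, and Schauder regularity gives $\lambda^4\in C^{j+1,1/2}$. Since $\lambda>0$ and $\mathcal A^{3/2}\subset C^{1,1/2}$, induction shows that $\lambda$ is smooth.

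Finally, every smooth function of zero mean has a preimage $(\dot\lambda,\dot u)$ under $\Phi_N'$ with $\dot u\in\mathcal U$. The function $\dot\lambda$ solves a linear elliptic equation with smooth data, so it is smooth. The induced variation of $\sigma^2$ is a smooth symmetric field, and hence $\omega$ is regular. ∎
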